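# A SHORT PROOF OF MONOTONE OPTIMALITY FOR CONTROLLED RANDOM WALKS, BIRTH AND DEATH PROCESSES AND QUEUES

Claude

*Autonomous unpublished manuscript*

## Abstract

The rates of a birth and death process are chosen from a finite list, along which the birth rate decreases and the death rate increases. Serfozo's theorem states that if the holding cost is convex and increasing, then there are discounted and average optimal stationary policies that move along the list as the population grows. We give a short, self-contained proof. A minimax formula shows that the optimal finite horizon decisions for an associated random walk increase with both the state and the horizon. Their switching points are therefore eventually constant. The resulting policy satisfies one finite horizon inequality, which yields both kinds of optimality. The proof needs no infinite horizon optimality equation, Tauberian theorem, recurrence argument or growth condition on the costs.

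**Key Words:** Monotone policy, birth and death process, M|M|1 queue, random walk, planning horizon.

## 1. Introduction

The operator of an M|M|1 queue has $m$ modes of operation, numbered so that a higher mode has slower arrivals and faster service. Each mode has its own running cost, each arrival brings a reward, and the holding cost is convex and increasing in the queue length. One expects that a longer queue never calls for a lower mode. The main result of Serfozo (1978), his Theorem 6.2, confirms this for discounted and for average rewards. He derives it from two results on random walks, his Theorems 3.1 and 4.2. We prove all three here.

Most of the work in the original proof concerns the infinite horizon. The discounted case rests on the optimality equation and the convergence of value iteration. The average case adds an induction on the effect of the discount factor, a Tauberian theorem, and a classification of policies by recurrence. We replace all of this by one observation. If costs are nonnegative, and the same decision rule $f$ is optimal whenever more than $N$ steps remain, then

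$$\text{cost of } n \text{ steps under } f\ \le\ \text{cost of } n+N \text{ steps under any strategy.}$$

Letting $n\to\infty$ gives discounted optimality. Dividing by $n$ first gives average optimality.

Section 2 contains this observation. In Section 3 we obtain $f$ and $N$ for the random walk from an order preserving recursion for the increments of the value functions. This takes no second differences and no enumeration of cases. In Section 4 we carry the inequality over to continuous time. Serfozo's further results on decreasing policies, state dependent rates and computation are not treated.

Several ingredients are old. Monotone service rates go back to Crabill (1972). Induction on the horizon for uniformized queues, including monotonicity in the horizon, is due to Lippman (1975). Eventual constancy of finite horizon decisions is a planning horizon, or turnpike, property; see Shapiro (1968), Lippman (1975) and Piunovskiy (2021). The expression inside our minimax formula appears, evaluated at optimal actions, in equation (16) of Section 3 of Serfozo (1978). The step from monotone differences to monotone minimizers is the standard one of Topkis (1978). What we add is the minimax form of the induction, and the use of the planning horizon to prove infinite horizon optimality directly.

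The closest recent work is that of Kanavetas, Koopmans and Spieksma (2026) on a queue with two service rates and temporary control. They obtain convexity from the operator calculus of Koole (2006), and prove separately that the thresholds are monotone in the horizon and the discount factor. They then reach the infinite horizon through drift conditions and convergence theorems for value iteration. Other routes to average optimality use the cost of reaching the empty state (Stidham and Weber (1989)), bounds on relative discounted values (Sennott (1989)), or a solution of the average cost optimality equation (George and Harrison (2001)). Some of these cover models outside ours, such as nonconvex holding costs. Each is an argument specific to the average criterion, and for the present theorem none is needed.

## 2. Preliminaries

Throughout, "increasing" and "decreasing" are meant in the weak sense, and $w'(i)=w(i+1)-w(i)$.

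Take a controlled Markov chain with states $i\in\{0,1,\ldots\}$, actions $a\in\{1,\ldots,m\}$ and finite costs $k(i,a)\ge 0$. Each transition law $p(i,a,\cdot)$ is assumed to have finite support. A *policy* is a map from states to actions. A *strategy* is any rule for choosing actions, possibly randomized and history dependent.

Fix $0<\alpha\le 1$. If $X_j$ and $a_j$ are the state and action at time $j$, the $n$-step cost of a strategy $\pi$ is

$$J_n^\pi(i)=E_\pi\Big(\sum_{j=0}^{n-1}\alpha^j k(X_j,a_j)\,\Big|\,X_0=i\Big).$$

This is finite and increases with $n$ to a limit $J_\infty^\pi(i)\le\infty$. For $\alpha<1$, a policy is *$\alpha$-discounted optimal* if it minimizes $J_\infty^\pi(i)$ over all strategies, for every $i$. For $\alpha=1$, it is *average optimal* if it minimizes $\limsup_n n^{-1}J_n^\pi(i)$ in the same sense.

Define $v_0=0$ and

$$u_n(i,a)=k(i,a)+\alpha\sum_j p(i,a,j)v_n(j),\qquad v_{n+1}(i)=\min_a u_n(i,a).$$

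Let $f_n(i)$ be the largest action attaining this minimum.

**Proposition 2.1.** *Suppose $f_n=f$ for all $n\ge N$. Then for every strategy $\pi$,*

$$J_n^f\le J_{n+N}^\pi\qquad\text{for all } n\ge0. \tag{1}$$

*Consequently $f$ is $\alpha$-discounted optimal if $\alpha<1$, and average optimal if $\alpha=1$.*

**Proof.** The sequences $(J_n^f)_{n\ge0}$ and $(v_{n+N})_{n\ge0}$ are both generated by the order preserving map

$$w\mapsto k(\cdot,f(\cdot))+\alpha\sum_j p(\cdot,f(\cdot),j)w(j).$$

Since $J_0^f=0\le v_N$, we get $J_n^f\le v_{n+N}$ for all $n$.

Also $v_n\le J_n^\pi$ for every $\pi$. This is clear for $n=0$. If it holds for $n$, then conditioning on the first step gives $J_{n+1}^\pi(i)\ge E_\pi u_n(i,a_0)\ge v_{n+1}(i)$. This proves (1).

If $\alpha<1$, let $n\to\infty$ in (1). If $\alpha=1$, divide by $n$ and take upper limits, using $(n+N)/n\to1$. ∎

The hypothesis of Proposition 2.1 will come from the next fact.

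**Proposition 2.2.** *If $f_n(i)$ is increasing in both $n$ and $i$, then there are an increasing policy $f$ and an integer $N$ such that $f_n=f$ for all $n\ge N$.*

**Proof.** The increasing policy $f_n$ is determined by its $m$ switching points

$$\inf\{i: f_n(i)\ge a\}\in\{0,1,\ldots,\infty\},\qquad a=1,\ldots,m.$$

Each is decreasing in $n$, and a decreasing sequence in $\{0,1,\ldots,\infty\}$ is eventually constant. ∎

## 3. Monotone Discounted and Average Optimal Policies for Random Walks

We now specialize to a walk on $\{0,1,\ldots\}$. Action $a$ in state $i$ earns a real reward $r(i,a)$. It moves the walk up one unit with probability $p_a$ and down one unit with probability $q_a$, and otherwise leaves it in place. A downward step from $0$ is suppressed. The aim is to maximize either the expected discounted reward or the lower limit of the expected reward per step. The value $-\infty$ is allowed.

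**Theorem 3.1.** *Assume that*

*(i) $p_1\ge\cdots\ge p_m$, $\ q_1\le\cdots\le q_m$ and $p_1+q_m\le1$;*

*(ii) $r'(i,1)\le\cdots\le r'(i,m)\le0$ for all $i$;*

*(iii) $r'(i+1,m)\le r'(i,1)$ for all $i$.*

*Then the walk has an increasing $\alpha$-discounted optimal policy for each $0<\alpha<1$, and it has an increasing average optimal policy.*

The first assertion is Serfozo's Theorem 3.1. The second is his Theorem 4.2 without its growth condition (iv) and its stability and nondegeneracy condition (v).

To pass to costs, put

$$B=\max_a r(0,a),\qquad k(i,a)=B-r(i,a).$$

Then $k\ge0$ by (ii), and maximizing either reward criterion is the same as minimizing the corresponding cost criterion of Section 2. By (ii) and (iii), $k'(i,a)$ is decreasing in $a$, and

$$0\le k'(i,a)\le k'(i+1,b)\qquad\text{for all } i,a,b. \tag{2}$$

The theorem reduces to the following finite horizon statement.

**Proposition 3.2.** *Under (i)–(iii), for each $0<\alpha\le1$, the decision $f_n(i)$ is increasing in both $n$ and $i$.*

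**Proof.** Let $d_n(i)=v_n'(i)$ for $i\ge0$, and let $d_n(-1)=0$. For every $i\ge0$,

$$u_n(i,a)=k(i,a)+\alpha\,[\,v_n(i)+p_a d_n(i)-q_a d_n(i-1)\,]. \tag{3}$$

A difference of two minima is a minimax:

$$d_{n+1}(i)=\min_b\max_a\,\{u_n(i+1,b)-u_n(i,a)\}.$$

Substituting (3) gives, for $i\ge0$,

$$d_{n+1}(i)=\min_b\max_a\Big\{k(i+1,b)-k(i,a)+\alpha\big[\,p_b\,d_n(i+1)+(1-p_a-q_b)\,d_n(i)+q_a\,d_n(i-1)\,\big]\Big\}. \tag{4}$$

The three coefficients of $d_n$ are nonnegative by (i). We draw two conclusions.

First, $d_n(i)$ is increasing in $n$. Taking $a=b$ in the inner maximum shows that $d_1\ge0=d_0$, and the recursion (4) preserves order. In particular, $d_n\ge0$.

Second, $d_n(i)$ is increasing in $i\ge-1$. This is true for $n=0$. Suppose it is true for $n$. By (2), $k(i+1,b)-k(i,a)$ is increasing in $i$. Hence every expression in braces in (4) is increasing in $i\ge0$, and so is their minimax. Finally, $d_{n+1}(0)\ge0=d_{n+1}(-1)$.

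For $a<b$, equation (3) gives

$$u_n(i,a)-u_n(i,b)=k(i,a)-k(i,b)+\alpha\big[(p_a-p_b)\,d_n(i)+(q_b-q_a)\,d_n(i-1)\big]. \tag{5}$$

By (i), (ii) and the two conclusions above, this is increasing in $n$ and $i$. The action $b=f_n(i)$ is at least as good as every smaller action at $(n,i)$, so it remains so when $n$ or $i$ is raised. The largest minimizer therefore cannot fall below $b$. ∎

**Proof of Theorem 3.1.** By Propositions 3.2 and 2.2, for each $0<\alpha\le1$ the $f_n$ eventually equal one increasing policy $f$. By Proposition 2.1, this policy satisfies (1) and is optimal. ∎

## 4. Controlled Birth and Death Processes

In continuous time, action $a$ sets the birth rate to $\lambda_a$ and the death rate to $\mu_a$, with no deaths in state $0$. The total jump rate is $\lambda(0,a)=\lambda_a$, and $\lambda(i,a)=\lambda_a+\mu_a$ for $i\ge1$. Costs accrue at rate $c(a)+h(i)$ and each birth earns $R$. The net reward rate is thus

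$$r(i,a)=\lambda_aR-c(a)-h(i).$$

Under a policy $\pi$, let $Y(t)$ be the process started at $i$, and let $T_0=0$ and $T_1<T_2<\cdots$ be its jump times. Put $Y_n=Y(T_n)$ and $a_n=\pi(Y_n)$. We use Serfozo's criteria, which credit the expected gain of each sojourn at its start:

$$W_\pi(i)=E\sum_{n\ge0}e^{-\beta T_n}\frac{r(Y_n,a_n)}{\beta+\lambda(Y_n,a_n)},\qquad
\psi_\pi(i)=\liminf_{t\to\infty}\frac1t\,E\sum_{n:\,T_n\le t}\frac{r(Y_n,a_n)}{\lambda(Y_n,a_n)}.$$

As in his paper, a policy is *$\beta$-discounted optimal* or *average optimal* if it maximizes $W_\pi(i)$ or $\psi_\pi(i)$, respectively, over all policies and for every $i$. The value $-\infty$ is again allowed.

**Theorem 4.1.** *Assume that $\lambda_1\ge\cdots\ge\lambda_m>0$, that $0<\mu_1\le\cdots\le\mu_m$, and that $h$ is convex and increasing. Then the process has an increasing $\beta$-discounted optimal policy for each $\beta>0$, and it has an increasing average optimal policy.*

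**Proof.** Let $\Lambda=\lambda_1+\mu_m$. The walk with $p_a=\lambda_a/\Lambda$, $q_a=\mu_a/\Lambda$ and rewards $r$ satisfies (i)–(iii), since $r'(i,a)=-h'(i)$. Define $B$ and $k$ as in Section 3. We fix the initial state and drop it from the notation.

We use uniformization (Jensen (1953), Lippman (1975), Serfozo (1979)). Under a policy $\pi$, we may take $Y(t)=X_{M(t)}$, where $X$ is the walk under $\pi$ and $M$ is an independent Poisson process of rate $\Lambda$. Indeed, $X_{M(t)}$ is a Markov process with the required jump rates. Write

$$K(t)=k\big(Y(t),\pi(Y(t))\big)\ge0,\qquad L(t)=\lambda\big(Y(t),\pi(Y(t))\big)\ge\lambda_m.$$

*Discounted rewards.* Take $\alpha=\Lambda/(\beta+\Lambda)$. Conditioning at the start of each sojourn, and then using $\int_0^\infty e^{-\beta t}P(M(t)=n)\,dt=\alpha^n/(\beta+\Lambda)$, we obtain

$$W_\pi=E\int_0^\infty e^{-\beta t}\,(B-K(t))\,dt=\frac B\beta-\frac{J_\infty^\pi}{\beta+\Lambda}.$$

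The increasing $\alpha$-discounted optimal policy for the walk therefore maximizes $W_\pi$.

*Average rewards.* Take $\alpha=1$, and let $f$ be the increasing policy from Section 3, which satisfies (1). Since $\Lambda\int_0^tP(M(x)=n)\,dx=P(M(t)>n)$, the expected cost up to time $t$ is

$$C_\pi(t):=E\int_0^tK(x)\,dx=\Lambda^{-1}E\,J^\pi_{M(t)}.$$

For $s>0$, the event $\{M(t+s)-M(t)\ge N\}$ is independent of $M(t)$. On this event, (1) gives $J^f_{M(t)}\le J^\pi_{M(t+s)}$. Hence

$$P(M(s)\ge N)\,C_f(t)\le C_\pi(t+s).$$

Divide by $t$, let $t\to\infty$, and then let $s\to\infty$. This yields

$$\limsup_{t\to\infty} t^{-1}C_f(t)\le\limsup_{t\to\infty} t^{-1}C_\pi(t). \tag{6}$$

It remains to account for the fact that $\psi_\pi$ counts the whole of the sojourn in progress at time $t$. Let

$$A_\pi(t)=E\sum_{n:\,T_n\le t}\frac{k(Y_n,a_n)}{\lambda(Y_n,a_n)}.$$

Conditioning at each $T_n$ shows that $A_\pi(t)$ is the expected cost up to the first jump after $t$. Given the past at $t$, the wait for that jump is exponential with rate $L(t)$. Thus

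$$A_\pi(t)=C_\pi(t)+E\,[K(t)/L(t)]. \tag{7}$$

Counting only the part of this wait that falls before $t+s$, we get

$$C_\pi(t+s)\ \ge\ C_\pi(t)+E\Big[K(t)\,\frac{1-e^{-sL(t)}}{L(t)}\Big]\ \ge\ (1-e^{-s\lambda_m})\,A_\pi(t).$$

Since also $C_\pi(t)\le A_\pi(t)$, the same two limits show that $t^{-1}A_\pi(t)$ and $t^{-1}C_\pi(t)$ have equal upper limits, finite or not. By (7) with $k$ replaced by $1$, the constant $B$ in $r=B-k$ contributes $Bt+O(1)$ to the expectation defining $\psi_\pi$. Therefore

$$\psi_\pi=B-\limsup_{t\to\infty} t^{-1}C_\pi(t)$$

for every policy $\pi$, and (6) says that $\psi_f\ge\psi_\pi$. ∎

Theorem 4.1 contains Serfozo's Theorem 6.2. His additional assumption $\lambda_m<\mu_m$ for average rewards was not used. The finiteness of the action set, which is part of his theorem, is essential to our argument through Proposition 2.2.

**Example.** For the queue of Section 1, Theorem 4.1 gives, under either criterion, levels $0=i_1\le\cdots\le i_m\le i_{m+1}=\infty$ such that it is optimal to use mode $a$ when the queue length lies in $[i_a,i_{a+1})$. The holding cost may grow at any rate. For instance, if $h(i)=2^i$ and $2\lambda_m<\mu_m$, then constant use of mode $m$ has finite average cost, so the problem is not degenerate. This case falls under the statement of Serfozo's Theorem 6.2 and is covered by the proof above, although the growth condition in his Theorem 4.2 fails for $\alpha\ge1/2$.
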